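# A NESTED DELAYED GRADIENT METHOD WITH NEAR-OPTIMAL CONVERGENCE RATE FOR EVERY DELAY SEQUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast a strongly convex average of smooth, possibly nonconvex, functions can be minimized from delayed component gradients. The answer is given for each individual delay sequence, bounded or not, through an explicit quantity $\Phi(t)$ that we call its depth. For condition number $Q$, a method whose parameters do not depend on the delays reduces the initial error by the factor $\exp(1-\Phi(t)/Q^{1/2+o(1)})$. It has no residual error when there are at most $Q^2$ components. Conversely, no randomized method has an exponent larger than $O(1+\Phi(t)\ln Q/\sqrt Q)$, even if it knows the delays and all component gradients vanish at the optimum. For long, uniformly distributed delays, the method is polynomially faster than every method that collects mini-batches of a single size.

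***Index Terms*—** Incremental gradient, time-varying delays, variance reduction, lower bounds.

## 1. INTRODUCTION

When training data are spread over $M$ machines, learning amounts to solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1M\sum_{m=1}^M f_m(x)\tag{1}$$

with gradients that are outdated by the time they arrive. Feyzmahdavian, Aytekin and Johansson [1] studied this problem for $L$-smooth components and a $\mu$-strongly convex average. Their method mixes the current iterate, with mixing weight $\theta$, with a delayed step along a random component gradient. For a step-size $\alpha<\mu/L^2$ and delays at most $\bar\tau$, their main theorem gives

$$\mathbb E f(x(t))-f^*\le\Big(1-2\alpha\mu\theta\big(1-\tfrac{\alpha L^2}{\mu}\big)\Big)^{\frac{t}{1+\bar\tau}}\Delta+\frac{\alpha L\sigma^2}{2(\mu-\alpha L^2)},\tag{2}$$

where $\Delta=f(x(0))-f^*$ and $\sigma^2=\frac1M\sum_m\|\nabla f_m(x^*)\|^2$. The step-size is independent of the delays. However, halving the first term takes at least of the order of $(1+\bar\tau)Q^2$ iterations, where $Q=L/\mu$.

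Later analyses of delayed stochastic gradients moved the maximum delay into a lower-order term [2, 3], or replaced it by the average delay or the number of machines [4, 5]. Collecting mini-batches and discarding outdated gradients gives bounds in terms of delay quantiles [6], and optimal running times under bounded variance [7, 8]. These results do not use the finite-sum structure of (1).

That structure has been studied without delays. With mini-batches of size $b$, Katyusha X [9] halves the error using $O(M+M^{3/4}\sqrt Q+\sqrt{bMQ})$ gradients. Lower bounds appear in [10] for linear-span methods under average smoothness, and in [11] for individually smooth components when $Q\le\sqrt M$.

In this paper, we replace the exponent in (2) by one that is optimal for *every* delay sequence, up to a factor that is subpolynomial in $Q$. The method uses batches of many different sizes and needs no advance information about the delays. For bounded delays, it reduces $(1+\bar\tau)Q^2$ to $Q^2+\bar\tau\sqrt Q$ and divides the residual error by $Q$.

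Section 2 introduces the depth of a delay sequence. Section 3 presents the method and the two main theorems, and Section 4 applies them to specific delay patterns. Conclusions follow in Section 5, and the main proofs are in the appendix.

### 1.1. Notation and preliminaries

Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

A *delay sequence* is any fixed sequence of integers $0\le\tau(t)\le t$. At each time $t=0,1,\dots$, the server uses the information received earlier to form an estimate $x(t)$ and to publish two points. It then receives an *answer*, which consists of

- the time stamp $t-\tau(t)$;
- an index $i(t)$, drawn independently and uniformly from $\{1,\dots,M\}$;
- the gradients of $f_{i(t)}$ at the two points published at time $t-\tau(t)$.

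This is the model of [1] with visible time stamps and indices, and with two gradient evaluations per iteration instead of one. Random delays that are independent of the indices are covered by conditioning.

## 2. THE DEPTH OF A DELAY SEQUENCE

A *window* is a set $I=\{a,\dots,a'-1\}$ of consecutive times. The answer at time $s\in I$ is *fresh* for $I$ if $s-\tau(s)\ge a$. Let $\nu(I)$ be the number of fresh answers. Given a cap $B\ge1$, the *depth* at time $t$ is

$$\Phi(t)=\min\sum_{I}\max\{1,\nu(I)\}^{1/4},\tag{3}$$

where the minimum is over all partitions of $\{0,\dots,t-1\}$ into windows with $\nu(I)\le B$.

To *collect a batch of size $b$*, the server starts a window and publishes the same two points until $b$ fresh answers have arrived. It discards the other answers, as in [6, 7]. The depth controls how many batches are completed.

**Proposition 1** *Let $\omega(b)=b^{1/4}+2bB^{-3/4}$. Suppose that batches of sizes $b_1,b_2,\dots$ are collected consecutively from time $0$, and that batch $k$ is not complete before time $t$. Then $\Phi(t)\le\sum_{j\le k}\omega(b_j)$.*

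*Proof:* An answer that is fresh for a subwindow is fresh for the whole window. Hence a window with at most $b\ge1$ fresh answers can be cut into at most $\lceil b/\lfloor B\rfloor\rceil\le1+2b/B$ windows, each with at most $\min\{b,B\}$ fresh answers. Their total cost in (3) is at most $\omega(b)$. Apply this to the window of each batch, truncated at time $t$. ∎

**Example 1** *For the constant delay $\tau(t)=\min\{t,\bar\tau\}$, windows of length $\bar\tau$ that start after time $0$ have no fresh answers. Using either these or windows of length $\lfloor B\rfloor$ gives*

$$\limsup_{t\to\infty}\frac{\Phi(t)}t\le\frac{C}{B^{3/4}+\bar\tau}.\tag{4}$$

*By* uniform delays *we mean $\tau(t)=\min\{t,U_t\}$, with $U_t$ independent and uniform on $\{0,\dots,\bar\tau\}$. A window of length $s$ that starts after time $0$ then satisfies*

$$\mathbb E\nu(I)\le\min\{s,\ s^2/(1+\bar\tau)\}.\tag{5}$$

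*For $s=\lceil B+\sqrt{B\bar\tau}\rceil$ this is at most $9B$. Cutting such a window as in the proof above has expected cost at most $CB^{1/4}$. By the law of large numbers, almost surely*

$$\limsup_{t\to\infty}\frac{\Phi(t)}t\le\frac{C}{B^{3/4}+B^{1/4}\sqrt{\bar\tau}}.\tag{6}$$

Proposition 1 gives a design goal that does not involve the delays: halve the error with batches whose costs $\omega(b_j)$ add up to about $\sqrt Q$. Even with exact gradients, about $\sqrt Q$ rounds are needed, so most batches must be very small. This suggests nesting small batches inside larger ones.

## 3. A NESTED DELAYED GRADIENT METHOD

We work under the two assumptions stated in [1]:

- **A1)** Every component $f_m$ is $L$-smooth.
- **A2)** The average $f$ is $\mu$-strongly convex.

The proof in [1] also uses convexity of each $f_m$, which we do not need.

The method has two modes. The *sampled mode* applies to every $M$, uses $B=Q^2$, and has an accuracy parameter $N\ge Q^2$. The *exact mode* applies when $M\le Q^2$ and uses $B=M$.

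Fix an integer $K\ge64$, and let $d\ge1$ be the least integer with $(K^2/8)^d\ge8\sqrt B$. Put

$$\eta_\ell=\frac{4\sqrt B}{L}\Big(\frac8{K^2}\Big)^{d-\ell},\qquad b_\ell=\Big\lceil\frac{4096L^2\eta_\ell^2}{K}\Big\rceil,\qquad A_k=\frac{k(k+1)}2 .$$

Note that $\eta_0\le1/(2L)$.

**Nested steps.** The routine $\mathcal S_\ell(w,g)$ takes a point $w$ and a gradient estimate $g$, and returns two points. At the lowest level, $\mathcal S_0(w,g)=(w-\eta_0g,\ w-\eta_0g)$. For $1\le\ell\le d$, it sets $p_0=v_0=w$ and computes, for $k=1,\dots,K$,

$$\begin{aligned}
y_k&=(A_{k-1}p_{k-1}+kv_{k-1})/A_k,\\
g_k&=g+\frac1{b_\ell}\sum_{i}\big(\nabla f_i(y_k)-\nabla f_i(w)\big),\\
(p_k,z_k)&=\mathcal S_{\ell-1}(y_k,g_k),\qquad G_k=(y_k-z_k)/\eta_{\ell-1},\\
v_k&=w-\frac{2\eta_\ell}{A_K+A_k}\sum_{j\le k}jG_j .
\end{aligned}\tag{7}$$

The sum over $i$ runs through a new batch of size $b_\ell$, collected at the points $y_k$ and $w$. The routine returns $(p_K,v_K)$.

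**Epochs.** Let $J=\lceil2\sqrt Q\,B^{-1/4}\rceil-1$, so that $J=1$ in the sampled mode. An epoch with input $x_0$ sets $s_0=x_0$ and computes, for $j=1,\dots,J$ and $\gamma_j=2/(j+1)$,

$$\begin{aligned}
w_j&=(1-\gamma_j)x_{j-1}+\gamma_js_{j-1},\\
(x_j,z_j)&=\mathcal S_d(w_j,\bar g_j),\\
s_j&=s_{j-1}+(z_j-w_j)/\gamma_j .
\end{aligned}\tag{8}$$

It returns $x_J$. The vector $\bar g_j$ comes from a batch of size $b_*$ collected at $w_j$.

- In the sampled mode, $b_*=\lceil4096N\rceil$ and $\bar g_j$ is the batch average.
- In the exact mode, $b_*=\lceil M\ln(16JM)\rceil$. If every index occurs in the batch, the server sets $\bar g_j=\nabla f(w_j)$. Otherwise the epoch is *void*: it continues with $\bar g_j=0$ but returns $x_0$.

Epochs run consecutively, starting from $x(0)$. The estimate $x(t)$ is the output of the last completed epoch, or $x(0)$ if there is none.

**Theorem 2** *Let A1) and A2) hold, and take $K=\lceil64e^{\sqrt{\ln Q}}\rceil$. Use the exact mode if $M\le Q^2$ and the sampled mode with $N=Q^2$ otherwise, so that $B=\min\{M,Q^2\}$. Then, for every delay sequence and every $t$,*

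$$\mathbb Ef(x(t))-f^*\le\exp\Big(1-\frac{\Phi(t)}{\Gamma\sqrt Q}\Big)\Delta+\epsilon,\qquad\Gamma=Ce^{2\sqrt{\ln Q}},\tag{9}$$

*where $\epsilon=0$ in the exact mode and $\epsilon=\sigma^2/(22\mu N)$ in the sampled mode.*

The converse holds for a wider class of methods. They may be randomized, know the delays in advance, choose the indices adaptively, and observe function values. They may also publish any fixed number of points per iteration, independent of the dimension.

**Theorem 3** *There is a universal constant $Q_0$ with the following property. Let $M\ge2$, $Q\ge Q_0$ and $B=\min\{M,Q^2\}$. For every delay sequence, every $t\ge1$ and every such method, there is a problem satisfying A1) and A2), with $\sigma=0$ and $\Delta>0$, on which*

$$\mathbb Ef(x(t))-f^*\ge c\exp\Big(-\frac{C\,\Phi(t)\ln Q}{\sqrt Q}\Big)\Delta .\tag{10}$$

The exponents in (9) and (10) differ by a factor of order $\Gamma\ln Q=Q^{o(1)}$, uniformly in $M$, $t$ and the delays. Since $\sigma=0$ in Theorem 3, accepting a larger multiple of $\sigma^2$ as residual error cannot buy a better exponent.

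Several ingredients come from earlier work. The gradient correction in (7) is that of SVRG [12], and nested reference points were used for nonconvex problems in [13]. Treating an inner loop as one long gradient step, with momentum around it, is the idea of [9, 14]. The update of $v_k$ is accelerated dual averaging [15] with a proximal term, in the spirit of gradient sliding [16]. Here these are combined into an inequality that survives nesting, with only a constant loss per level. The lower bound spreads Nesterov's tridiagonal example [17] over trees whose shape follows the delay sequence. Its random rotation argument is in the spirit of [18].

## 4. RESULTS FOR SPECIFIC DELAY PATTERNS

Fix $M$, $L$, $\mu$ and a delay sequence. A method has *time constant* $T$ if $\mathbb Ef(x(t))-f^*\le C'e^{-t/T}\Delta+C'\sigma^2$ for all $t$ and all problems, where $C'$ depends on neither. For the patterns of Example 1, other choices of $K$ remove the factor $\Gamma$.

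**Corollary 4** *Let A1) and A2) hold, and let $\epsilon$ be as in Theorem 2, with any $N\ge Q^2$. Define $T_1$ and $T_2$ as $C$ times the following expressions.*

| | sampled mode | exact mode |
|---|---|---|
| $T_1$ | $N+\bar\tau\sqrt Q$ | $(M^{3/4}\ln(eQ)+\bar\tau)\sqrt Q$ |
| $T_2$ | $N+\sqrt{N\bar\tau}$ | $(M^{3/4}+M^{1/4}\sqrt{\bar\tau})\sqrt Q\,\ln(eQ)$ |

*(a) If $\tau(t)\le\bar\tau$ for all $t$ and $K=\lceil64B^{1/4}\rceil$, then $\mathbb Ef(x(t))-f^*\le e^{1-t/T_1}\Delta+\epsilon$ for all $t$.*

*(b) For almost every sequence of uniform delays, $K=64$ gives $\mathbb Ef(x(t))-f^*\le e^{-t/T_2}\Delta+\epsilon$ for all large $t$.*

*(c) Let $M\ge2$ and $Q\ge Q_0$, and choose the mode and $N$ as in Theorem 2. Every time constant of every method is at least $cT_1/\ln^2Q$ for the constant delay. For uniform delays it is almost surely at least $cT_2/\ln^2Q$.*

*(d) In the setting of (c), consider any method that only collects consecutive batches of one size, however it processes them. For uniform delays, each of its time constants is almost surely at least $cB^{3/8}\sqrt{Q\bar\tau}/\ln Q$.*

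To compare with (2), put $N=1/(\alpha\mu)$. The bound (2) then has time constant at least $c(1+\bar\tau)N$ and residual error at least $Q\sigma^2/(2\mu N)$. Part (a) gives $C(N+\bar\tau\sqrt Q)$ and $\sigma^2/(22\mu N)$. As in [1], the parameters of the sampled mode depend on neither $\bar\tau$ nor $M$.

A stronger competitor is Katyusha X run through the batching scheme of [6, 7]. Its bound calls for order $\sqrt{MQ/b}$ or more batches per halving. For both patterns of Example 1, this gives a term $\sqrt{MQ\bar\tau}$, whatever $b$ is. With uniform delays and $\bar\tau=M\le Q^2$, that term is $M\sqrt Q$. Part (b) instead gives the delay-free order $M^{3/4}\sqrt Q$, up to a logarithm.

Part (d) shows that no better method with a single batch size can close this gap. For $\bar\tau\ge B$, every such method is slower than (7)–(8) by a factor of at least $cB^{1/8}/\ln^2Q$.

## 5. CONCLUSIONS

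Under the assumptions stated in [1], the depth $\Phi(t)$ determines the best attainable exponent on every delay sequence, up to a factor $Q^{o(1)}$. One method attains it on all sequences simultaneously. For constant and uniform delays, the remaining gap is polylogarithmic.

We do not know whether $\Gamma$ can be made polylogarithmic in general. The lower bound uses high dimension and nonconvex components, so it does not exclude faster rates for convex components. The numerical constants are large, and we make no claim about practical performance.

## 6. APPENDIX

The upper bounds rest on the following lemma. It says that $\mathcal S_\ell$ behaves like a gradient step of size $\eta_\ell$, although $\eta_\ell$ can be much larger than $1/L$. Since the delays and batch sizes are fixed, the indices in each batch are independent, uniform, and independent of all earlier batches.

**Lemma 5** *Let $\varphi$ be $f$ plus a linear function, let $w,u\in\mathbb R^n$, and let $(p,z)=\mathcal S_\ell(w,g)$. If $g=\nabla\varphi(w)$, then*

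$$\mathbb E\Big[\eta_\ell\big(\varphi(p)-\varphi(u)\big)+\tfrac12\|z-u\|^2+\tfrac1{32}\|p-w\|^2\Big]\le\tfrac12\|w-u\|^2.\tag{11}$$

*If $g=\nabla\varphi(w)+e$, where $e$ has mean zero and is independent of the batches of $\mathcal S_\ell$, then*

$$\mathbb E\Big[\eta_\ell\big(\varphi(p)-\varphi(u)\big)+\tfrac12\|z-u\|^2+\tfrac1{64}\|p-w\|^2\Big]\le\tfrac12\|w-u\|^2+16\eta_\ell^2\,\mathbb E\|e\|^2.\tag{12}$$

*Proof:* At each level, (11) implies (12). To see this, condition on $e$ and apply (11) to $\varphi+\langle e,\cdot\rangle$. Then use $\mathbb E\langle e,w-u\rangle=0$ and

$$-\eta_\ell\langle e,p-w\rangle\le\tfrac1{64}\|p-w\|^2+16\eta_\ell^2\|e\|^2.$$

We prove (11) by induction. The function $\varphi$ is convex and $L$-smooth, so for $\ell=0$,

$$\begin{aligned}
\eta_0\big(\varphi(p)-\varphi(u)\big)&\le\langle w-p,p-u\rangle+\tfrac{\eta_0L}2\|p-w\|^2\\
&=\tfrac12\|w-u\|^2-\tfrac12\|p-u\|^2-\tfrac{1-\eta_0L}2\|p-w\|^2 .
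\end{aligned}$$

This gives (11), because $\eta_0L\le1/2$.

Now let $\ell\ge1$, and translate so that $w=0$. Write $\eta=\eta_{\ell-1}$, $\eta'=\eta_\ell=K^2\eta/8$, $D_k=p_k-y_k$ and $e_k=g_k-\nabla\varphi(y_k)$. Given the past, $e_k$ has mean zero and second moment at most $L^2\|y_k\|^2/b_\ell$.

Apply (12) at level $\ell-1$, conditionally on the past, with comparison point $(A_{k-1}p_{k-1}+ku)/A_k$. Substitute $z_k=y_k-\eta G_k$, multiply by $A_k/\eta$, and use convexity of $\varphi$. This yields

$$\begin{aligned}
\mathbb E\Big[&A_k\varphi(p_k)-A_{k-1}\varphi(p_{k-1})-k\varphi(u)+k\langle G_k,u-v_{k-1}\rangle\\
&+\frac{\eta A_k}2\|G_k\|^2+\frac{A_k}{64\eta}\|D_k\|^2\Big]\le\frac{16\eta L^2}{b_\ell}A_k\,\mathbb E\|y_k\|^2 .
\end{aligned}\tag{13}$$

Let $\beta_k=(A_K+A_k)/(2\eta')$, so that $\beta_kv_k=\beta_{k-1}v_{k-1}-kG_k$. Since $\beta_{k-1}\ge2/\eta$, we have $\eta A_k\ge k^2/\beta_{k-1}$. Therefore

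$$\begin{aligned}
\frac{\eta A_k}2\|G_k\|^2-k\langle G_k,v_{k-1}\rangle&\ge\frac{\beta_k^2}{2\beta_{k-1}}\|v_k\|^2-\frac{\beta_{k-1}}2\|v_{k-1}\|^2\\
&\ge\frac{\beta_k}2\|v_k\|^2-\frac{\beta_{k-1}}2\|v_{k-1}\|^2+\frac{k}{4\eta'}\|v_k\|^2 .
\end{aligned}$$

Put $V=\sum_kk\|v_k\|^2$, $W=\sum_kA_k\|D_k\|^2$ and $Z=4V+2KW$. Sum (13) over $k$, use $\sum_kkG_k=-\beta_Kv_K$, and divide by $\beta_K=A_K/\eta'$. Since $K\ge64$ implies $V/4+K^2W/512\ge Z/16$, we obtain

$$\mathbb E\Big[\eta'\big(\varphi(p_K)-\varphi(u)\big)+\tfrac12\|v_K-u\|^2+\frac{Z}{16A_K}\Big]\le\tfrac12\|u\|^2+\frac{16\eta\eta'L^2}{b_\ell A_K}\sum_kA_k\,\mathbb E\|y_k\|^2.\tag{14}$$

It remains to bound the iterates by $Z$. From (7),

$$A_kp_k=\sum_{j\le k}jv_{j-1}+\sum_{j\le k}A_jD_j,$$

and $A_ky_k$ is the same expression without the term $A_kD_k$. By the Cauchy–Schwarz inequality and $v_0=0$, the two sums have squared norms at most $2A_kV$ and $KA_kW$. Hence $A_k\|p_k\|^2\le Z$ and $A_k\|y_k\|^2\le Z$.

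As $b_\ell\ge512K\eta\eta'L^2$, the last term of (14) is at most $\mathbb EZ/(32A_K)$. What remains on the left is $Z/(32A_K)\ge\|p_K\|^2/32$, which proves (11). ∎

### 6.1. Proof of Theorem 2

We first analyze one epoch, for any $K\ge64$ and $N\ge Q^2$. Condition on its input. Write $\Delta_j=\mathbb Ef(x_j)-f^*$, and note that $\frac12\|x_0-x^*\|^2\le\Delta_0/\mu$.

In the sampled mode, $J=1$, $w_1=x_0$ and $\eta_d=4/\mu$. The error of $\bar g_1$ has second moment at most $2(\sigma^2+L^2\|x_0-x^*\|^2)/b_*$. So (12) with $\varphi=f$ and $u=x^*$ gives

$$\Delta_1\le\Big(\frac14+\frac{256Q^2}{b_*}\Big)\Delta_0+\frac{128\sigma^2}{\mu b_*}\le\frac5{16}\Delta_0+\frac{\sigma^2}{32\mu N}.$$

In the exact mode, the epoch is void with probability at most $JMe^{-b_*/M}\le1/16$. Condition on the complementary event, which is independent of the batches used by $\mathcal S_d$. For $u=(1-\gamma_j)x_{j-1}+\gamma_jx^*$, we have $w_j-u=\gamma_j(s_{j-1}-x^*)$ and $z_j-u=\gamma_j(s_j-x^*)$. Thus (11) and convexity give

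$$\frac{\eta_d(j+1)^2}4\Delta_j+\tfrac12\mathbb E\|s_j-x^*\|^2\le\frac{\eta_d(j^2-1)}4\Delta_{j-1}+\tfrac12\mathbb E\|s_{j-1}-x^*\|^2 .$$

Telescoping yields $\Delta_J\le4\Delta_0/(\eta_d\mu(J+1)^2)\le\Delta_0/4$. Including void epochs, the expected error of the output is at most $\frac5{16}\Delta_0$.

Since $5/16<1/e$, in both modes

$$\mathbb Ef(x(t))-f^*\le e^{-k(t)}\Delta+\epsilon,\tag{15}$$

where $k(t)$ is the number of epochs completed before time $t$. This number does not depend on the sampled indices.

Next we count batches. For $0\le i<d$, one call of $\mathcal S_d$ collects $K^{i+1}$ batches of size $b_{d-i}$. Minimality of $d$ gives $B\,64^iK^{-4i}>1/64$, and hence

$$b_{d-i}\le2^{11}B\,64^iK^{-4i}.\tag{16}$$

In particular $b_{d-i}\le2^{11}B$, so $\omega(b_{d-i})\le Cb_{d-i}^{1/4}\le CB^{1/4}8^{i/2}K^{-i}$. Also $\omega(b_*)\le3b_*B^{-3/4}$ and $JB^{1/4}\le2\sqrt Q$. The total cost of the batches in one epoch is therefore at most

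$$C\sqrt Q\,\big(K8^{d/2}+b_*/B\big).$$

For the parameters of the theorem, $d\le1+\frac12\sqrt{\ln Q}$ and $b_*/B\le C\ln(eQ)$, so this cost is at most $\Gamma\sqrt Q$. Proposition 1 gives $\Phi(t)\le(k(t)+1)\Gamma\sqrt Q$, and (9) follows from (15). ∎

### 6.2. Proof of Theorem 3

We divide time into stages and build one tree for each. The method cannot explore a tree within its stage, and the next tree becomes relevant only near the solution for the current one. Assume $x(0)=0$.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Let $C_1=1+3\sup|\chi'|+3\sup|\chi''|$. Differentiating twice shows that, in any dimension,

$$\big\|\nabla^2\big(\chi(\|X\|/r)\langle a,X\rangle\big)\big\|\le C_1\|a\|/r,\tag{17}$$

and that this Hessian vanishes outside the shell $2r\le\|X\|\le3r$. Set

$$\zeta=\frac{e^{-4}}4,\qquad\delta=\frac{\zeta}{16C_1},\qquad C_0=14+\frac{144C_1}\zeta,\qquad H=\sqrt{Q/C_0}.$$

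Take $Q_0=1024C_0$, so that $H\ge32$.

**Step 1: stages.** Let $b=\lfloor\frac12\min\{M,(H/16)^4\}\rfloor$. Then $b\ge1$ and $b\ge cB$. Take an optimal partition in (3), and cut each window into at most $\lceil B/b\rceil$ windows with $\nu(I)\le b$. For each resulting window, put

$$q_I=2\max\{1,\nu(I)\},\qquad h_I=q_I^{1/4},\qquad\lambda_I=1+\lceil\log_2(2H/h_I)\rceil .$$

Then $q_I\le M$, $h_I\le H/16$ and $\sum_Ih_I\le C\Phi(t)$. Since $\lambda_I\le3+\log_2(H/h_I)$, we also have $\lambda_Ih_I\le H/2$ and $\lambda_I\le C\ln Q$.

Group consecutive windows greedily into *stages* with $\sum\lambda_Ih_I\le H$. In every stage but the last, this sum exceeds $H/2$. So the number $S$ of stages satisfies

$$S-1\le C\,\Phi(t)\ln Q/\sqrt Q.\tag{18}$$

**Step 2: a tree for each stage.** The root is at level $0$. Each window $I$ of the stage, in order, contributes a *block* of $\lambda_I$ consecutive levels. If level $k$ lies in that block, put $q_k=q_I$ and $h_k=h_I$. Give each vertex of level $k-1$ exactly $q_k$ children, colored by the residues modulo $q_k$. If $D$ is the last level, then $\sum_{k=1}^Dh_k\le H$.

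Component $m$ *owns* the edge into a vertex of level $k$ if that vertex has color $m\bmod q_k$. Each such edge is owned by at least a fraction $1/(2q_k)$ of the components. Each component owns at most two edges at any vertex.

For a vector $x$ indexed by the vertices, let $x_k$ be its part on level $k$. Let $R_k$ copy each entry of level $k-1$ to its children and divide it by $\sqrt{q_k}$, so that $R_k^TR_k=I$. Put $\pi_0=\pi_D=H$ and $\pi_k=h_k+h_{k+1}$ for $0<k<D$. Then $\sum_k\pi_k\le4H$. Define the symmetric matrix $P\succeq2\mu I$ by

$$\langle x,Px\rangle=2\mu\|x\|^2+2\mu H^2\sum_{k=1}^D\frac1{h_k}\Big\|\frac{x_k}{\sqrt{\pi_k}}-\frac{R_kx_{k-1}}{\sqrt{\pi_{k-1}}}\Big\|^2 .$$

Its diagonal entries are at most $6\mu H^2$, and its other nonzero entries lie on edges. An edge into level $k$ has an entry of absolute value

$$\frac{2\mu H^2}{h_k\sqrt{\pi_{k-1}\pi_kq_k}}\le\frac{2\mu H^2}{h_k^2\sqrt{q_k}}=\frac{2\mu H^2}{q_k}.$$

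This identity is the source of the exponent $1/4$ in (3).

Let $P_m$ have the same diagonal as $P$ and keep only the edges owned by $m$. Divide each kept entry by the fraction of components that own the edge. Then $\frac1M\sum_mP_m=P$, and row sums give $\|P_m\|\le14\mu H^2$.

Let $o$ be the unit vector of the root, and let $z=2\mu P^{-1}o$. Then $\|z\|\le1$. We claim that

$$z\text{ is constant on the leaves, and }\|z_D\|\ge\zeta.\tag{19}$$

Let $u_k$ be the positive constant unit vector on level $k$. The span of these vectors is invariant under $P$, so $z=\sum_k\sqrt{\pi_k/H}\,\phi_ku_k$ for some numbers $\phi_k$. The equation $Pz=2\mu o$ reads

$$\pi_k\phi_k+H^2\Big(\frac{\phi_k-\phi_{k-1}}{h_k}+\frac{\phi_k-\phi_{k+1}}{h_{k+1}}\Big)=H\,\mathbf 1_{\{k=0\}},$$

with the undefined terms omitted at $k=0$ and $k=D$. Summing these equations gives

$$\sum_i\pi_i\phi_i=H,\qquad\phi_{k-1}-\phi_k=\frac{h_k}{H^2}\sum_{i\ge k}\pi_i\phi_i .$$

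If $\phi_D\le0$, the second relation makes all $\phi_k$ nonpositive, which contradicts the first. So the $\phi_k$ are positive and decreasing. It follows that $\phi_0\ge1/4$ and $\phi_{k-1}\le(1+4h_k/H)\phi_k$. Hence $\phi_D\ge e^{-4}/4$, which is (19).

From now on, $P$ and $P_m$ are the block-diagonal matrices on the forest $\mathcal T$ of all $S$ trees. We write $o^j$ and $z^j$ for the vectors belonging to tree $j$.

**Step 3: reachable vertices.** Given any indices $i(0),\dots,i(t-1)$, define vertex sets $\mathcal W_0\subseteq\dots\subseteq\mathcal W_t$ as follows. The set $\mathcal W_0$ contains only the root of tree $1$. To obtain $\mathcal W_{s+1}$, add to $\mathcal W_s$

- every child of a vertex in $\mathcal W_{s-\tau(s)}$ whose edge is owned by $i(s)$;
- all of tree $j$ and the root of tree $j+1$, if $s$ is the last time of a stage $j<S$.

These sets are closed under taking parents. We claim that

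$$\mathcal W_s\text{ misses at least half of the leaves of tree }j\tag{20}$$

whenever $s$ lies in stage $j$, and also for $s=t$ and $j=S$.

Call an edge in the block of $I$ a *barrier* if it does not lead into the first level of the block, and no index of a fresh answer of $I$ owns it. These indices cover at most half of the $q_I$ colors. So the path to a uniformly random leaf has no barrier in this block with probability at most $2^{1-\lambda_I}\le h_I/(2H)$. By a union bound, at least half of the paths have a barrier in every block.

Fix such a path. We show by induction that, when window $I$ starts, no vertex of the path in the block of $I$ has been reached. This holds for the first window of the stage, when only the root is present.

During $I$, an answer that is not fresh uses a set from before the window. That set does not contain the upper end of the barrier, so the answer cannot cross it. A fresh answer cannot cross the barrier because its index does not own it. Thus the first rule adds nothing on the path below the barrier during $I$. This completes the induction and proves (20).

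**Step 4: the components.** Let $n_1$ bound the number of points chosen by the method, including $x(t)$. Put $R=4|\mathcal T|n_1$, and let $\mathcal E=\mathbb R^{\mathcal T\times R}$ with the Frobenius norm. Fix a unit vector $v\in\mathbb R^R$, and write $\hat a=av^T$ for $a\in\mathbb R^{\mathcal T}$. For $1\le j\le S$, define

$$c_j=\sum_{k\le j}\delta^kz^k,\qquad r_j=\frac{\zeta\delta^j}8,\qquad g_j=2\mu\delta^jo^j,\qquad a_{m,j}=\delta^jP_mz^j-g_j+g_{j+1},$$

with $g_{S+1}=0$. For $X\in\mathcal E$, let

$$F_m(X)=\tfrac12\langle X,P_mX\rangle-\langle\hat g_1,X\rangle-\sum_{j=1}^S\chi\Big(\frac{\|X-\hat c_j\|}{r_j}\Big)\langle\hat a_{m,j},X-\hat c_j\rangle .\tag{21}$$

We have $\|c_{j+1}-c_j\|+3r_{j+1}\le2\delta^{j+1}\le r_j$. So the support of cutoff $j+1$ lies within distance $r_j$ of $\hat c_j$. In particular, the shells in (17) are disjoint, and all cutoffs equal $1$ near $\hat c_S$. The required properties follow.

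- *Smoothness.* Since $\|a_{m,j}\|\le18\mu H^2\delta^j$, (17) gives $\|\nabla^2F_m\|\le C_0\mu H^2=L$.
- *Strong convexity.* The average of $a_{m,j}$ over $m$ is $g_{j+1}$, and $C_1\|g_{j+1}\|/r_j\le\mu$. So the average $F$ satisfies $\nabla^2F\succeq\mu I$.
- *No noise at the optimum.* By telescoping, $\sum_ja_{m,j}=P_mc_S-g_1$. Hence $\nabla F_m(\hat c_S)=0$ for all $m$. The minimizer is $\hat c_S$, and $\sigma=0$.
- *Initial error.* Since $\|c_1\|\ge\zeta\delta>3r_1$, we have $\nabla F(0)=-\hat g_1$. Thus $0<\Delta\le\|g_1\|^2/(2\mu)=2\mu\delta^2$.

Let $n=\dim\mathcal E$ and $f_m(y)=F_m(Uy)$, where $U:\mathbb R^n\to\mathcal E$ is a uniformly random linear isometry.

**Step 5: arbitrary methods.** Fix the random seed of the method, including any random indices. We reveal $U$ gradually. When the method chooses a point $y$, we reveal $Uy$. When it receives a gradient, we reveal $U^{-1}\nabla F_m(Uy)$.

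In each case the vector being mapped is determined by what is already revealed, and so are all function values. Let $\mathcal V$ be the span of the chosen points and received gradients. By invariance of the Haar measure, the restriction $U:\mathcal V^\perp\to(U\mathcal V)^\perp$ remains conditionally uniform after each step.

When a chosen point has a nonzero component in $\mathcal V^\perp$, the image of that component therefore has a uniform direction in $(U\mathcal V)^\perp$. We may generate this direction by projecting a new standard Gaussian element of $\mathcal E$. So there are independent standard Gaussian matrices $Y_1,\dots,Y_{n_1}$ with the following property: *the image of every chosen point is a linear combination of the $Y_k$ and the images of previously received gradients.*

Let $\Pi$ be the projector of $\mathbb R^R$ onto the orthogonal complement of all rows of all $Y_k$. The span of these rows has dimension at most $R/4$ and a rotation-invariant law. Hence $\mathbb E\|v-\Pi v\|^2\le1/4$, and $\|\Pi v\|^2\ge1/2$ with probability at least $1/2$. Assume this event. Using the realized indices, define the subspaces

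$$\mathcal E_s=\{X\in\mathcal E:\ X\Pi=\xi(\Pi v)^T\text{ for some }\xi\text{ supported in }\mathcal W_s\}.$$

They increase with $s$ and contain every $Y_k$. If $X\in\mathcal E_s$, with $s$ and $j$ as in (20), then (19) and (20) give

$$\|X-\hat c_j\|\ge\|\xi-c_j\|\,\|\Pi v\|\ge\zeta\delta^j/2=4r_j .\tag{22}$$

So cutoffs $j,\dots,S$ vanish near $X$. By (21), $\nabla F_m(X)-P_mX$ is then a linear combination of $X$, $\hat g_1$, and the $\hat c_k$ and $\hat a_{m,k}$ with $k<j$. All of these lie in $\mathcal E_s$, because $\mathcal W_s$ contains the earlier trees and the root of tree $j$. Multiplication by $P_m$ extends the support of $\xi$ only along edges owned by $m$.

Consequently, for $s<t$, $X\in\mathcal E_{s-\tau(s)}$ implies $\nabla F_{i(s)}(X)\in\mathcal E_{s+1}$. By induction, the image of every point chosen at time $s$ lies in $\mathcal E_s$. Applying (22) to $Ux(t)$ with $j=S$, and using strong convexity, gives

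$$\mathbb Ef(x(t))-f^*\ge\frac12\cdot\frac\mu2\cdot\frac{\zeta^2\delta^{2S}}4\ge\frac{\zeta^2}{32}\,\delta^{2(S-1)}\Delta .$$

This holds on average over $U$ for every seed. Hence it holds on average over the seed for some fixed $U$. Together with (18), this proves (10). ∎

### 6.3. Proof of Corollary 4

(a) Here $d=1$ and $Kb_1\le CB\le Cb_*$. A batch of size $b$ takes at most $b+\bar\tau$ iterations. So an epoch takes at most

$$J\big(b_*+Kb_1+(K+1)\bar\tau\big)\le C\big(Jb_*+\bar\tau\sqrt Q\big)\le T_1$$

iterations, and (15) applies.

(b) Let $s=\lceil\sqrt{b(1+\bar\tau)}\rceil$. After the first $s$ iterations of a batch, the answers are independently fresh with probability at least $\min\{1,s/(1+\bar\tau)\}$. A batch of size $b$ therefore has mean duration at most $C(b+\sqrt{b\bar\tau})$. By (16) with $K=64$, the mean duration of an epoch is at most

$$CJ\Big(b_*+\sqrt{b_*\bar\tau}+\sum_{i\ge0}\big(64^{-2i}B+8^{-i}\sqrt{B\bar\tau}\big)\Big)\le T_2/2 .$$

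After the first epoch, the durations are independent and identically distributed. So almost surely $k(t)\ge t/T_2$ for all large $t$, and (15) applies.

(c) Since $\sigma=0$ in Theorem 3, every time constant $T$ satisfies

$$\frac1T\le\frac{C\ln Q}{\sqrt Q}\,\limsup_{t\to\infty}\frac{\Phi(t)}t .$$

Now use (4) and (6).

(d) We may assume $\bar\tau\ge1$. Let $b$ be the batch size, and let $k$ be the number of batches started before time $t$. By (5) and Markov's inequality, each batch after the first has mean duration at least $c\sqrt{b\bar\tau}$. Hence, almost surely, $\limsup k/t\le C/\sqrt{b\bar\tau}$.

The estimate $x(t)$ can be simulated in $kb$ iterations under the delays $\tau'(s)=s\bmod b$. For these delays, each of the windows $\{0\},\{1,\dots,b\},\{b+1,\dots,2b\},\dots$ has at most one fresh answer. Alternatively, we can cut the single window $\{0,\dots,kb-1\}$ as in Proposition 1. So the depth $\Phi'$ of $\tau'$ satisfies $\Phi'(kb)\le\min\{k+1,\omega(kb)\}$, and

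$$\limsup_{t\to\infty}\frac{\Phi'(kb)}t\le\frac{C\min\{1,bB^{-3/4}\}}{\sqrt{b\bar\tau}}\le\frac{C}{B^{3/8}\sqrt{\bar\tau}} .$$

Applying Theorem 3 to $\tau'$, as in (c), proves the claim. ∎
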